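# A SHORT PROOF OF THE COMPLEXITY BOUND FOR SUBLINEAR MINIMIZATION IN RELATIVE SCALE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richtárik showed that a sublinear function, given with an explicit max-representation, a prox-function and an ellipsoidal rounding of quality $\rho$, can be minimized over an affine subspace to relative error $\delta$ in $O(\kappa(1/\delta+\ln\ln\rho))$ gradient steps, where $\kappa$ is the constant of Nesterov's smoothing technique. His proof runs a bisection on top of an accelerated method. We give a short, self-contained proof of this complexity bound under the same assumptions, by means of a different algorithm with a single loop. It takes at most $2\kappa(2+1/\delta)$ steps, so the term $\ln\ln\rho$ is not needed.

**Key words.** convex optimization, relative scale, sublinear functions, smoothing, adaptive step size

**AMS subject classifications.** 65K05, 68Q25, 90C25, 90C47

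## 1. Introduction

To tune a gradient method one needs to know roughly how far away the solution is. When the objective is sublinear and dominates the norm, this distance is at most the optimal value $\varphi^*$. Nesterov [8, 9] used this observation to obtain guarantees in *relative scale*. The obstacle is that $\varphi^*$ is known at the outset only up to a factor $\rho$, the quality of an ellipsoidal rounding.

Nesterov's methods restart with improved estimates of $\varphi^*$, which multiplies the complexity by $\ln\rho$. Richtárik [11] reduced the overhead to an additive term of order $\ln\ln\rho$ by bisection. The same idea was found independently by Chudak and Eleutério [3]. The proof of the main result of [11], Theorem 17, quotes the convergence theorem for Nesterov's smoothing method [6, Theorem 3] and turns it into an approximate test for a guess of $\varphi^*$. It then shows that the test shrinks a bracket around $\varphi^*$, counts the tests, and analyzes a final run.

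**Contribution.** We prove the complexity bound of [11, Theorem 17], including its explicit constants, without searching for $\varphi^*$. Our method runs once and uses a lower bound $r_k$ on $\varphi^*$ as its step weight. With $t_k=r_1+\dots+r_k$, the whole argument rests on the chain

$$r_{k+1}\;\le\;\varphi^*\;\le\;\varphi(x_k)\;\le\; r_{k+1}+\kappa\, r_{k+1}^2/t_k. \tag{1.1}$$

The chain certifies the accuracy of $x_k$. It also forces $r_{k+1}$ to be large, and this gives the rate. The only tool is the quadratic growth of a strongly convex function around its minimizer.

We treat [11, Theorem 17] as a statement about the complexity of the problem. Our algorithm replaces the bisection scheme of [11] and uses the same kinds of operations. We make no claim about the iterates of that scheme.

Several ingredients come from earlier work. The smoothing is Nesterov's [6]. The update is the one-projection accelerated step of Auslender and Teboulle [1] and Tseng [13], written in unnormalized variables, and the estimates behind Lemmas 2 and 3 are the usual ones for that step. Smoothing parameters that change during a run appear in [2, 5, 12]. Inverting a convergence estimate to get an increasing lower bound on an unknown scale is the idea of Defazio and Mishchenko [4], who apply it to the distance to a solution. Relative-scale bounds without a search overhead are known for the spectral radius [7] and, at the rate $O(1/\delta^2)$, for subgradient methods [10]. What we add is the rule for $r_k$ in Algorithm 1 and the growth estimate of Lemma 4.

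**Contents.** Section 2 states the problem, and Section 3 derives two consequences of the rounding. Section 4 contains the algorithm and its analysis. Section 5 recovers the bound of [11], and Section 6 specializes the result.

**Notation.** $\mathbf E_1$ and $\mathbf E_2$ are finite-dimensional real vector spaces with duals $\mathbf E_1^*$ and $\mathbf E_2^*$. A self-adjoint positive definite operator $G\colon\mathbf E_1\to\mathbf E_1^*$ defines the norm $\|x\|_G=\langle Gx,x\rangle^{1/2}$. The space $\mathbf E_2$ carries an arbitrary norm $\|\cdot\|_2$. For a linear operator $A\colon\mathbf E_1\to\mathbf E_2^*$ we write $A^*$ for its adjoint and put $\|A\|_{1,2}=\max\{\langle Ax,y\rangle:\|x\|_G\le1,\ \|y\|_2\le1\}$.

## 2. Sublinear minimization

We consider the problem

$$\varphi^*=\min_{x\in\mathcal L}\varphi(x),\qquad \varphi(x)=\max_{y\in Q_2}\langle Ax,y\rangle, \tag{P}$$

where $Q_2\subset\mathbf E_2$ is nonempty, compact and convex, and $\mathcal L\subset\mathbf E_1$ is a nonempty closed convex set with $0\notin\mathcal L$. In [11], $\mathcal L$ is an affine subspace. For $\delta>0$, a point $x\in\mathcal L$ is a *$\delta$-approximate solution* if $\varphi(x)\le(1+\delta)\varphi^*$.

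The following two assumptions, both taken from [11], are in force throughout.

- **(A1)** The operator $G$ gives a rounding of quality $\rho$, that is, $\|x\|_G\le\varphi(x)\le\rho\|x\|_G$ for all $x\in\mathbf E_1$.
- **(A2)** A prox-function $d_2\colon Q_2\to[0,D_2]$ is given. It is continuous, strongly convex with parameter $\sigma_2>0$ with respect to $\|\cdot\|_2$, and zero at some point $y_0\in Q_2$.

Define

$$\kappa=\|A\|_{1,2}\sqrt{2D_2/\sigma_2},\qquad \varphi_\mu(x)=\max_{y\in Q_2}\{\langle Ax,y\rangle-\mu d_2(y)\}\quad(\mu\ge0).$$

Since $0\le d_2\le D_2$, the value $\varphi_\mu(x)$ is nonincreasing in $\mu$, and $\varphi\le\varphi_\mu+\mu D_2$.

We use one standard fact. If $f$ is strongly convex with parameter $\sigma$ on a convex set $C$ and is minimized over $C$ at $u$, then

$$f(u')\ge f(u)+\tfrac\sigma2\|u'-u\|^2\qquad\text{for all }u'\in C. \tag{2.1}$$

## 3. Ellipsoidal rounding and key inequalities

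By (A1), problem (P) has a minimizer $x^*$. Let $x_0$ be the point of $\mathcal L$ with the smallest $G$-norm.

**LEMMA 1.** *We have $\|x^*-x_0\|_G\le\varphi^*$ and $0<\|x_0\|_G\le\varphi^*\le2\kappa\|x_0\|_G$. In particular, $2\kappa\ge1$.*

*Proof.* By (2.1) and (A1), $\|x_0\|_G^2+\|x^*-x_0\|_G^2\le\|x^*\|_G^2\le(\varphi^*)^2$. Also $x_0\ne0$, since $0\notin\mathcal L$. By (2.1) applied to $d_2$, the set $Q_2$ lies within distance $\sqrt{2D_2/\sigma_2}$ of $y_0$. Hence

$$\varphi^*\le\varphi(x_0)+\varphi(-x_0)=\max_{y,y'\in Q_2}\langle Ax_0,y-y'\rangle\le2\kappa\|x_0\|_G.\qquad\square$$

## 4. An algorithm based on smoothing

### 4.1. The method

The method accumulates a weighted sum $s_k$ of feasible points, the total weight $t_k$, and the sum $v_k$ of the optimal values of its subproblems.

---

**Algorithm 1 (SmoothLow)** Smoothing driven by a lower bound.

1. **Input:** the data of (P), $G$, $d_2$, $D_2$, $\kappa$, $x_0$, $\delta$;
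2. $z_0=x_0$, $\ s_0=0$, $\ t_0=v_0=0$, $\ r_1=\|x_0\|_G$;
3. **for** $k=1,2,\dots$ **do**
4. $\quad\mu_k=\kappa r_k^2/(2D_2)$, $\quad y_k=\arg\max_{y\in Q_2}\{\langle A(s_{k-1}+r_kz_{k-1}),y\rangle-\mu_kd_2(y)\}$;
5. $\quad z_k=\arg\min_{z\in\mathcal L}\psi_k(z)$, where $\psi_k(z)=r_k\langle Az,y_k\rangle+\frac\kappa2\|z-z_{k-1}\|_G^2$;
6. $\quad s_k=s_{k-1}+r_kz_k$, $\quad t_k=t_{k-1}+r_k$, $\quad v_k=v_{k-1}+\psi_k(z_k)$;
7. $\quad r_{k+1}=$ the smallest $r\ge r_k$ with $t_kr+\frac\kappa2r^2\ge v_k$;
8. $\quad$ **if** $\kappa r_{k+1}\le\delta t_k$ **then output** $x_k=s_k/t_k$ and **exit**;
9. **end for**

---

Step 4 is the maximization needed for one gradient of $\varphi_{\mu_k}$. Step 5 projects $z_{k-1}-(r_k/\kappa)G^{-1}A^*y_k$ onto $\mathcal L$ in the $G$-norm. Step 7 solves at most one scalar quadratic equation. An iteration therefore needs one gradient and one projection. An iteration of the subroutine in [11] needs one gradient and two projections onto the intersection of $\mathcal L$ with a ball.

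### 4.2. The lower and the upper bound

In Lemmas 2–4 we ignore the exit in Step 8, so that all sequences are infinite. The numbers $r_k$ and $\mu_k$ are positive and nondecreasing. The point $x_k=s_k/t_k$ is a convex combination of $z_1,\dots,z_k$, so it lies in $\mathcal L$.

**LEMMA 2.** *For all $k\ge1$ we have $r_k\le\varphi^*$.*

*Proof.* Applying (2.1) to $\psi_k$ and using $\langle Ax^*,y_k\rangle\le\varphi^*$ gives

$$\psi_k(z_k)+\tfrac\kappa2\|x^*-z_k\|_G^2\le\psi_k(x^*)\le r_k\varphi^*+\tfrac\kappa2\|x^*-z_{k-1}\|_G^2.$$

Summing and using Lemma 1, we get $v_k\le t_k\varphi^*+\frac\kappa2(\varphi^*)^2$. So if $r_k\le\varphi^*$, then $r=\varphi^*$ is admissible in Step 7, and $r_{k+1}\le\varphi^*$. Finally, $r_1\le\varphi^*$ by Lemma 1. $\square$

**LEMMA 3.** *For all $k\ge1$ we have $\varphi(x_k)\le r_{k+1}+\kappa r_{k+1}^2/t_k$.*

*Proof.* Write $s_k=w+h$ with $w=s_{k-1}+r_kz_{k-1}$ and $h=r_k(z_k-z_{k-1})$. Take any $y\in Q_2$. By (2.1) applied to Step 4, and by the inequality of arithmetic and geometric means,

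$$\begin{aligned}
\langle Aw,y\rangle-\mu_kd_2(y)&\le\langle Aw,y_k\rangle-\mu_kd_2(y_k)-\tfrac{\mu_k\sigma_2}{2}\|y-y_k\|_2^2,\\
\langle Ah,y\rangle&\le\langle Ah,y_k\rangle+\tfrac{\mu_k\sigma_2}{2}\|y-y_k\|_2^2+\tfrac{\|A\|_{1,2}^2}{2\mu_k\sigma_2}\|h\|_G^2.
\end{aligned}$$

By the choice of $\mu_k$, the last term equals $\frac\kappa2\|z_k-z_{k-1}\|_G^2$. Add the two lines, maximize over $y$, and substitute $s_k=s_{k-1}+r_kz_k$ on the right. With $\mu_0=0$ this gives

$$\varphi_{\mu_k}(s_k)\le\langle As_{k-1},y_k\rangle-\mu_kd_2(y_k)+\psi_k(z_k)\le\varphi_{\mu_{k-1}}(s_{k-1})+\psi_k(z_k),$$

where the second inequality uses $\mu_k\ge\mu_{k-1}$. Since $\varphi_0(s_0)=0$, it follows that $\varphi_{\mu_k}(s_k)\le v_k$. By homogeneity and Step 7,

$$t_k\varphi(x_k)=\varphi(s_k)\le v_k+\mu_kD_2=v_k+\tfrac\kappa2r_k^2\le t_kr_{k+1}+\kappa r_{k+1}^2.\qquad\square$$

### 4.3. The main result

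We have now proved (1.1). The next lemma takes the place of the bisection.

**LEMMA 4.** *For all $k\ge1$ we have $r_k\ge\dfrac{k}{k+4\kappa}\,\varphi^*$.*

*Proof.* The case $k=1$ follows from Lemma 1. Suppose that the claim holds for $1,\dots,k$, and put $r=(k+1)\varphi^*/(k+1+4\kappa)$. Then $r_i\ge ir/(k+1)$ for $i\le k$, so $t_k\ge kr/2\ge(k+1)r/4$. By Lemma 3,

$$r+\frac{\kappa r^2}{t_k}\le r\Big(1+\frac{4\kappa}{k+1}\Big)=\varphi^*\le\varphi(x_k)\le r_{k+1}+\frac{\kappa r_{k+1}^2}{t_k}.$$

Comparing the two ends gives $r\le r_{k+1}$. $\square$

**THEOREM 5.** *Assume (A1) and (A2), and let $\delta>0$. Algorithm 1 outputs a $\delta$-approximate solution of (P) after at most*

$$\min\Big\{2\kappa\Big(2+\frac1\delta\Big),\ \Big\lceil\frac{\kappa\rho}{\delta}\Big\rceil\Big\} \tag{4.1}$$

*iterations.*

*Proof.* At termination, (1.1) gives $\varphi(x_k)\le(1+\delta)r_{k+1}\le(1+\delta)\varphi^*$. By Lemma 2, the test in Step 8 succeeds as soon as $t_k\ge\kappa\varphi^*/\delta$.

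Let $N=\lfloor2\kappa(2+1/\delta)\rfloor$, which is positive because $2\kappa\ge1$. By Lemma 4,

$$\frac{t_N}{\varphi^*}\ge\frac{N(N+1)}{2(N+4\kappa)}\ge\frac{N+1-4\kappa}{2}>\frac\kappa\delta.$$

The middle inequality holds because $(N+4\kappa)(N+1-4\kappa)=N(N+1)-4\kappa(4\kappa-1)$. This proves the first bound in (4.1). The second follows from $t_k\ge kr_1\ge k\varphi(x_0)/\rho\ge k\varphi^*/\rho$. $\square$

## 5. Complexity comparison

The scheme in [11] has two parameters $\beta,\tau>0$. In our notation, the bound of [11, Theorem 17] is

$$2\kappa\Big[\frac{J}{\beta}+(1+\tau)(1+\beta)\Big(1+\frac1\delta\Big)\Big],\qquad J=\Big\lceil\log_2\frac{\ln\rho}{\ln(1+\tau)}\Big\rceil. \tag{5.1}$$

Here $J$ bounds the number of bisection stages. It must be read as $0$ when $\rho\le1+\tau$, since no stage is then performed and (5.1) could otherwise be negative.

**COROLLARY 6.** *Assume (A1) and (A2). For all $\beta,\tau,\delta>0$, Algorithm 1 finds a $\delta$-approximate solution of (P) within the number of iterations given by (5.1).*

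*Proof.* If $\rho>1+\tau$, then $J\ge1$, and the bracket in (5.1) is at least $1/\beta+\beta+1+1/\delta\ge3+1/\delta$. So the first bound in (4.1) suffices. If $\rho\le1+\tau$, then $2\kappa\ge1$ gives

$$\lceil\kappa\rho/\delta\rceil\le1+\kappa(1+\tau)/\delta\le2\kappa(1+\tau)(1+1/\delta),$$

and the second bound suffices. $\square$

Table 1 compares the methods for $\delta\le1$ and large $\rho$.

**TABLE 1.** *Iteration bounds for methods based on smoothing*

| Method | Estimate of $\varphi^*$ | Iterations |
|---|---|---|
| Nesterov [8, 9] | restarts | $O(\kappa\delta^{-1}\ln\rho)$ |
| Richtárik [11] | bisection | $O(\kappa\delta^{-1}+\kappa\ln\ln\rho)$ |
| Algorithm 1 | running lower bound | $O(\kappa\delta^{-1})$ |

## 6. Applications

We evaluate Theorem 5 for three representations used in [11]. The cost of computing the rounding is not counted, as in [11]. In Sections 6.2 and 6.3, the vectors $a_1,\dots,a_m$ span $\mathbf R^n$.

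### 6.1. The direct representation

Let $A=I$ and $Q_2=\partial\varphi(0)$. Let $\|\cdot\|_2$ be the norm dual to $\|\cdot\|_G$, and take $d_2=\frac12\|\cdot\|_2^2$. Under (A1) we have $\|A\|_{1,2}=\sigma_2=1$ and may take $D_2=\rho^2/2$. Hence $2\rho(2+1/\delta)$ iterations suffice.

### 6.2. The maximum of absolute values

Let $\varphi(x)=\max_i|\langle a_i,x\rangle|$, and let $A$ have the rows $\pm a_i$. Take for $Q_2$ the unit simplex in $\mathbf R^{2m}$, with the $\ell_1$ norm and the entropy prox-function. Then $\sigma_2=1$ and $D_2=\ln 2m$ by [6, Lemma 3], and $\|A\|_{1,2}\le\rho$ by (A1). Given a rounding with $\rho=O(\sqrt n)$, the method needs $O(\sqrt{n\ln 2m}\,(1+1/\delta))$ iterations.

### 6.3. The sum of absolute values

Let $\varphi(x)=\sum_i|\langle a_i,x\rangle|$, let $A$ have the rows $a_i$, and put $G=A^TA$. Then (A1) holds with $\rho=\sqrt m$. Take $Q_2=[-1,1]^m$ with the Euclidean norm and $d_2=\frac12\|\cdot\|_2^2$. This gives $\kappa=\sqrt m$, so $2\sqrt m\,(2+1/\delta)$ iterations suffice.
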